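# Firing rate of the conductance-based integrate-and-fire neuron to all orders in short synaptic decay times

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that the firing rate of a leaky integrate-and-fire neuron driven by finitely many independent Ornstein–Uhlenbeck conductances has a complete asymptotic expansion in $k=\sqrt{\tau_s/\tau_m}$. The noise intensities and the ratios of decay times are held fixed, the mean total conductance is positive, and the noise does not vanish at or below threshold. For one fluctuating conductance, a finite recursion gives every coefficient in terms of quadratures, Riemann zeta values and one explicit Dirichlet series. We write out this expansion through order $k^3$, and correct the reset term of the existing first order formula.

## Introduction

Rate theories of neural circuits need the firing rate of a single cell as a function of its input statistics. For a leaky integrate-and-fire (LIF) neuron with white noise input, this rate is given by a double integral. Synapses, however, filter their input over a time $\tau_s$. The effect matters even when $\tau_s$ is much smaller than the membrane time constant $\tau_m$, because it enters through $k=\sqrt{\tau_s/\tau_m}$.

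The leading effect comes from a boundary layer at threshold, solved by Marshall and Watson [10] and by Hagan, Doering and Levermore [8]. For current-based input it shifts threshold and reset in proportion to $k\zeta(1/2)$ [5, 7, 13]. Several input currents were considered at first order in [1]. Van Vreeswijk and Farkhooi [15] reduced the current-based problem at any $k$ to an integral equation, which they solved numerically.

For conductance-based input, Oleskiw, Bair, Shea-Brown and Brunel [12] carried out the first order calculation with one fluctuating conductance. An approximate reduction for several conductances appears in [3]. To our knowledge, the existing small-$k$ expansions of the LIF rate are formal and have been evaluated only to first order.

Here we prove three results, for Gaussian conductances with positive mean total conductance and noise that does not vanish at or below threshold.

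- The inverse rate has an expansion to every order in $k$, with a remainder bound. Any finite number of conductances may fluctuate, with decay times in any fixed ratios (Theorem 1).
- For one fluctuating conductance, the whole boundary layer hierarchy can be solved by a finite algebraic recursion (Theorem 2).
- In that case we give the terms of orders $k$, $k^2$ and $k^3$. We also give the term of order $k$ for several conductances with equal decay times (Theorem 3).

The results also cover current-based input. They show that the reset shift in [12] must be changed.

The use of outer and boundary layer correctors follows the classical scheme for transport processes [4]. The leading layer $P_0$ and the infinite product behind it are due to [8, 10]; we rederive them along with the higher layers. Theorem 2 is analogous to the expansion of Chang and Peres for Gaussian ladder heights [6].

## Model formulation

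The neuron receives $d$ fluctuating conductances, driven by independent white noises $\eta_j$:

$$
C\dot V=g_l(V_l-V)+\sum_{j=1}^d g_j(V_j-V),\qquad
\tau_j\dot g_j=-g_j+\mu_j+\sigma_j\sqrt{\tau_j}\,\eta_j . \tag{1}
$$

On reaching $V_{th}$, the voltage is reset to $V_{re}<V_{th}$ and the conductances are unchanged. Let $\tau_m=C/g_l$, $\tau_s=\tau_1$, $\Lambda=\operatorname{diag}(\tau_s/\tau_j)$, and

$$
A(V)=V_l-V+\sum_j\frac{\mu_j}{g_l}(V_j-V),\qquad
B_j(V)=\frac{\sigma_j}{g_l}\sqrt{\frac{\tau_j}{\tau_m}}\,(V_j-V).
$$

Conductances that do not fluctuate are included in $A$. We let $k\to0$ with $A$, $B$ and $\Lambda$ fixed, which for $d=1$ is the scaling of [12].

Measure time in units of $\tau_m$, write $g_j=\mu_j+\sigma_j\sqrt{\Lambda_{jj}/2}\,z_j$, and put

$$
y=\sqrt2\int_{V_{th}}^V\frac{dV'}{|\Lambda B(V')|},\qquad a=\frac{\sqrt2A}{|\Lambda B|},\qquad b=\frac{\Lambda B}{|\Lambda B|}.
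$$

The model becomes

$$
\dot y=a(y)+k^{-1}b(y)\cdot z,\qquad k^2\dot z=-\Lambda z+\sqrt2\,k\,\eta, \tag{2}
$$

with threshold $0$ and reset $y_r<0$. Between spikes its generator is

$$
\mathcal L=k^{-2}\mathcal N+(a+k^{-1}b\cdot z)\partial_y,\qquad \mathcal N=\Delta_z-\Lambda z\cdot\nabla_z .
$$

Write $\langle y\rangle=(1+|y|^2)^{1/2}$. We study (2) under the following hypothesis.

**(H)** The functions $a,b$ are smooth on $(-\infty,0]$, and each of their derivatives of positive order is bounded. Moreover $|b|=1$, $|b'|\le C/\langle y\rangle$, and $\liminf_{y\to-\infty}a>0$.

Model (1) satisfies (H) if its mean total conductance is positive and the vector $B(V)$ is nonzero for $V\le V_{th}$. Indeed, near $V=-\infty$ the functions $a,b$ are smooth in $1/V$, and $|V|$ grows exponentially in $|y|$. The condition on $B$ holds whenever some fluctuating conductance has its reversal potential above threshold. The current-based LIF neuron, with constant $B$, also satisfies (H).

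Let $N_t$ count the spikes up to time $t$. By a firing rate $r$ we mean any limit point of $N_t/t$ as $t\to\infty$. Our estimates hold almost surely from every initial state with $y<0$, so they also hold for the mean rate of any stationary regime. We write $[u]=u|_{y=0}-u|_{y=y_r}$.

## Results

We construct a function $u(y,z)$ for which $\mathcal Lu$ is nearly $1$ and the drop $[u]$ at each spike is nearly constant. That constant approximates $1/r$. The construction needs an outer solution and a layer at threshold, but no layer at reset. We then solve the layer equations for $d=1$.

### Outer solution

With $U_{-1}=U_{-2}=0$, the equation $\mathcal L\sum k^jU_j=1$ reads

$$
\mathcal NU_j+(b\cdot z)\,\partial_yU_{j-1}+a\,\partial_yU_{j-2}=\delta_{j2}. \tag{3}
$$

We seek polynomials in $z$. Let $\bar U_j(y)$ be the mean of $U_j$ under the stationary law of $z$, and let $\hat b=\Lambda^{-1}b$. Since $\mathcal N$ is invertible on polynomials of mean zero, equation $j$ determines $U_j-\bar U_j$. The mean of equation $j+2$ is

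$$
|\hat b|\,(|\hat b|\bar U_j')'+a\bar U_j'=f_j,
$$

where $f_0=1$ and $f_j$ depends only on $\bar U_0,\dots,\bar U_{j-1}$. We take $\bar U_j(0)=0$ and $\bar U_j'=\mathcal If_j$, where

$$
\mathcal If(y)=\frac1{|\hat b(y)|}\int_{-\infty}^y\exp\Big(-\int_s^y\frac a{|\hat b|^2}\Big)\frac{f(s)}{|\hat b(s)|}\,ds. \tag{4}
$$

By (H), $\mathcal I$ preserves the class of smooth functions whose derivatives all have polynomial growth. Thus for each $n\ge2$ there are $C,q$ such that, for $k\le1$,

$$
\Big|\mathcal L\sum_{j\le n}k^jU_j-1\Big|\le Ck^{n-1}(\langle y\rangle^q+\langle z\rangle^q). \tag{5}
$$

Put $\psi=\mathcal I1>0$. Then $U_0'=\psi$ and $U_1=\psi\,\hat b\cdot z$. By parity, $\bar U_j=0$ for odd $j$.

### Inner solutions

Let $b_0=b(0)$. Near $y=0$ choose orthogonal matrices $Q(y)$, smooth in $y$, with $Q(0)=I$ and $Qb=b_0$. In the variables

$$
x=y/k,\qquad v=Q(y)z+ka(y)b_0,
$$

the generator is given by

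$$
k^2\mathcal L=L+\beta\cdot\nabla,\qquad L=\mathcal N+(b_0\cdot v)\partial_x .
$$

Here $\mathcal N$ and $\nabla$ act on $v$, and

$$
\beta=\Lambda v-Q\Lambda z+k(b_0\cdot v)(Q'z+ka'b_0).
$$

Spikes occur only on $\Sigma=\{x=0,\ b_0\cdot v\ge0\}$. Neither $\Sigma$ nor the second order part of the generator now depends on $k$.

A *weight* is a function $W=C\langle x\rangle^p\langle v\rangle^p$ with $C,p\ge1$. Taylor's formula gives polynomials $\beta_i(x,v)$ such that $\beta=\sum_{i=1}^nk^i\beta_i+O(k^{n+1}W)$.

A function on $\{x<0\}$ is *rapid* if, for every $p$, it is $O(\langle x\rangle^{-p}\langle v\rangle^q)$ for some $q$. A *layer family* is a finite vector $w$ of rapid functions, smooth for $x<0$ and continuous up to $\Sigma$, such that $|Lw|\le W(|w|+|\nabla w|)$ for some weight.

The gradient of $w$ may be unbounded near threshold, so we control it in mean square. By the product rule and Young's inequality, for every weight $W$ there is a weight $W'$ with

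$$
L(W|w|^2)\ge W|\nabla w|^2-W'|w|^2. \tag{6}
$$

The same holds for $L+\beta\cdot\nabla$ near $y=0$, uniformly in $k\le1$.

**Lemma 1.** *Let $w$ be a layer family, possibly empty. Let $f$ be smooth with $|f|\le W(|w|+|\nabla w|)$, and let $\phi(v)$ be a polynomial. There are a constant $T$ and a function $u$ such that $(w,u)$ is a layer family, $Lu=-f$, and $T+u=\phi$ on $\Sigma$.*

*Proof.* Let $(x_t,v_t)$ be the Gaussian process with generator $L$, and let $\tau$ be its hitting time of $x=0$. The process $X=x+\hat b(0)\cdot v$ is a Brownian motion of nonzero variance, and $v_t=o(\sqrt t)$. Hence $\tau<\infty$ almost surely. Call a function of the starting point *moderate* if it is $O(\langle v\rangle^q)$ for some $q$, uniformly in $x$.

*Moments.* For large $q$, the function $\Psi=\langle X\rangle^{-3}\langle v\rangle^q$ satisfies $L\Psi\le-\Psi+C\langle X\rangle^{-3}$. Also $L(X+\langle X\rangle)=|\hat b(0)|^2\langle X\rangle^{-3}$.

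On $\{x\le0\}\cup\{X\le0\}$ we have $X\le C|v|$, and therefore $0<X+\langle X\rangle\le\varepsilon\Psi+C_\varepsilon$. For suitable constants, $\Phi=\Psi-C_1(X+\langle X\rangle)+C_2$ thus satisfies $\Psi/2\le\Phi\le C\langle v\rangle^q$ and $L\Phi\le-\Psi$ on this set. If the process stays in the set up to a finite stopping time $\sigma$, then

$$
\mathbb E\Big[\Psi(x_\sigma,v_\sigma)+\int_0^\sigma\Psi\,dt\Big]\le C\langle v\rangle^q. \tag{7}
$$

In particular, all moments of $v_\tau$ are moderate.

Each rapid function, and also $\langle x\rangle^{-3}$, is $O(\Psi)$ for some $q$. Apply Itô's formula and (6) up to exit times from compact subsets of $\{x<0\}$. By (7), $\mathbb E\int_0^\tau W|\nabla w|^2dt$ is moderate for every weight. The same follows for $Wf^2$, and then for $W|f|\le\langle x\rangle^{-3}+\langle x\rangle^3W^2f^2$.

*The solution.* The function

$$
H(x,v)=\mathbb E\Big[\phi(v_\tau)+\int_0^\tau f\,dt\Big]
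$$

is therefore moderate. By the Markov property it solves $LH=-f$ in distributions. The fields $\partial_{v_j}$ and their brackets with the drift span all directions, so $H$ is smooth by Hörmander's theorem [9].

From a point of $\Sigma$ we have $\liminf_{t\to0}\mathbb P(x_t>0)\ge1/2$. By Blumenthal's zero–one law, $x_t$ is positive at arbitrarily small times. Paths depend continuously on the starting point, so $\tau\to0$ almost surely as that point tends to $(0,v)\in\Sigma$. Uniform integrability gives $\mathbb E\phi(v_\tau)\to\phi(v)$. Moreover

$$
\mathbb E\int_0^\tau\langle x_t\rangle^{-3}dt\le\varepsilon+C\,\mathbb E[1_{\tau>\varepsilon}\langle v_\varepsilon\rangle^q]
$$

for every $\varepsilon>0$, so the left side tends to $0$. By Cauchy–Schwarz, so does $\mathbb E\int_0^\tau|f|\,dt$. Thus $H$ attains the value $\phi$ continuously on $\Sigma$.

*The far field.* Regard $H$ as a function of $(X,v)$, extended by zero where $x\ge0$. For $m\ge1$, write $\approx$ for equality up to $O(m^{-p}\langle v\rangle^{q(p)})$ for every $p$.

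Let $\sigma$ be a finite stopping time such that $X\le-m/2$ on $[0,\sigma]$ and the moments of $v_\sigma$ are moderate, uniformly in $m$. On this interval $\langle x\rangle\langle v\rangle\ge cm$. The moment bounds give $\mathbb P(\tau\le\sigma)\approx0$ and $\mathbb E\int_0^{\sigma\wedge\tau}|f|\,dt\approx0$. Hence

$$
H(X_0,v)\approx\mathbb EH(X_\sigma,v_\sigma). \tag{8}
$$

If the starting point has $x\ge0$, then $|v|\ge cm$ and (8) is trivial.

First take $X_0=-m$, and stop at time $m$ or on reaching $X=-m/2$, whichever comes first. The latter has probability $O(e^{-cm})$. So (8) applies and gives $H(-m,v)\approx\mathbb EH(X_m,v_m)$. The law of $(X_m,v_m)$ is Gaussian, with mean $(-m,e^{-m\Lambda}v)$ and covariance bounded below uniformly in $m\ge1$. Replacing $v$ by $0$ changes this law by $O(e^{-cm}|v|)$ in Hellinger distance. By Cauchy–Schwarz, $H(-m,v)\approx H(-m,0)$.

Next start from $(-m',0)$ with $m'\ge m$, and stop on reaching $X=-m$. A translate of (7) bounds the moments of $v_\sigma$. Thus $H(-m',0)\approx H(-m,0)$, uniformly in $m'$. It follows that $T=\lim_{m\to\infty}H(-m,0)$ exists and that $u=H-T$ is rapid. ∎

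### Matching outer and inner layers

Define polynomials $\phi_j$ by the formal identity

$$
\sum_jk^j\phi_j(v)=\sum_jk^j[U_j]\big(v-ka(0)b_0\big). \tag{9}
$$

Lemma 1 gives, in succession, constants $T_j$ and layer families $w=(w_0,\dots,w_n)$ with

$$
Lw_j=-\sum_{i=1}^j\beta_i\cdot\nabla w_{j-i},\qquad T_j+w_j=\phi_j\ \text{ on }\Sigma. \tag{10}
$$

In particular $w_0=0$ and $T_0=\int_{y_r}^0\psi\,dy>0$.

Fix a smooth cutoff $0\le\chi(y)\le1$, equal to $1$ near $0$, with support in $(y_r,0]$ and in the domain of $Q$. The next lemma controls the errors along trajectories of (2). Spike times are denoted by $t_i$.

**Lemma 2.** *Fix $k\le1$ and an initial state. For every $q$ and every weight $W$, the process*

$$
K_t=\sum_{t_i\le t}\langle z_{t_i}\rangle^q+\int_0^t\big(\langle y\rangle^q+\langle z\rangle^q+\chi W|\nabla w|^2\big)ds
$$

*satisfies $\mathbb EK_t=O(1+t)$. Almost surely $\limsup K_t/t\le Ck^{-2}$, where $C$ depends on neither $k$ nor the initial state, and $\langle y_t\rangle^q+\langle z_t\rangle^q=o(t)$.*

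*Proof.* The process $z$ is ergodic, and $\mathbb E\sup_{s\le t}\langle z_s\rangle^q=O(1+t)$ for every $q$. This handles the time integral of $\langle z\rangle^q$ and gives $\langle z_t\rangle^q=o(t)$. For the other terms we use Itô's formula,

$$
u(y_t,z_t)-u(y_0,z_0)=\int_0^t\mathcal Lu\,ds-\sum_{t_i\le t}[u](z_{t_i})+M_t, \tag{11}
$$

where $M$ has quadratic variation $2k^{-2}\int|\nabla_zu|^2ds$. We apply it to three functions in turn.

1. For $u=\chi\langle z\rangle^q$ we have $[u]=\langle z\rangle^q$ and $|\mathcal Lu|\le Ck^{-2}\langle z\rangle^{q+1}$. This controls the sum over spikes.

2. For $u=y^{2p}+2pk\,y^{2p-1}\hat b\cdot z$, with $p$ a positive integer, we have $u\ge-C\langle z\rangle^{2p}$ and $|[u]|\le C\langle z\rangle$. By (H),
$$
\mathcal Lu=2pa\,y^{2p-1}+O\big((1+|a|)\langle y\rangle^{2p-2}\langle z\rangle^2\big)\le-c\langle y\rangle^{2p-1}+C\langle z\rangle^{q'}.
$$
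This controls the powers of $y$.

3. For $u=\chi W|w|^2$ we have $0\le u\le C\langle z\rangle^{q'}$. By (6), $k^2\mathcal Lu\ge\chi W|\nabla w|^2-C\langle z\rangle^{q'}$. This controls the gradient term.

For the third function, apply Itô's formula on each interspike interval only until $y$ reaches $-\varepsilon$, and let $\varepsilon\to0$. The endpoint terms converge by continuity at $\Sigma$. They are dominated because $N_t\le1+C_kt\sup_{s\le t}\langle z_s\rangle$.

After localization, taking expectations gives $\mathbb EK_t=O(1+t)$ for all $q,W$. The same limit in $\varepsilon$ then justifies (11) for the third function and for each $\chi w_j$. Every martingale above has $\mathbb EM_t^2=O(1+t)$, so $M_t=o(t)$ almost surely, by Doob's inequality at dyadic times. Reading the three identities along paths now bounds $\limsup K_t/t$.

Finally, integrating (2) from the last reset gives $\langle y_t\rangle^{2q}\le C+C_k\int_0^t\langle y\rangle^{2q}\langle z\rangle\,ds=O(t)$. ∎

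**Theorem 1.** *Assume (H). For every $n\ge0$ there are $C_n,k_n>0$ with the following property. For $0<k\le k_n$ and every initial state, almost surely every firing rate of (2) satisfies*

$$
\Big|\frac1r-\sum_{j=0}^nT_jk^j\Big|\le C_nk^{n+1}. \tag{12}
$$

*Proof.* For $n\ge4$ take $u=\sum_{j\le n}k^j(U_j-\chi w_j)$. By (9) and (10), at each spike

$$
[u]=\sum_{j\le n}T_jk^j+O(k^{n+1}\langle z\rangle^q).
$$

On the support of $\chi'$ we have $|x|\ge c/k$, and $w$ is rapid. So (5) and (10) give

$$
|\mathcal Lu-1|\le Ck^{n-1}\big(\langle y\rangle^q+\langle z\rangle^q+\chi W|\nabla w|^2\big).
$$

Divide (11) by $t$. By Lemma 2 the endpoint and martingale terms tend to $0$, and $|r\sum_{j\le n}T_jk^j-1|\le Ck^{n-3}$. Since $T_0>0$, using this with $n+4$ in place of $n$ proves (12). ∎

### Flux through threshold for one conductance

We now take $d=1$, so that $\Lambda=1$ and, after a change of sign if needed, $b=1$. Then

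$$
\beta=ka(kx)+k^2a'(kx)v .
$$

Let $\varphi$ be the standard normal density. Write $(f,g)=\int fg\varphi\,dv$ and $\|f\|^2=(f,\bar f)$. With $L^*=\mathcal N-v\partial_x$, the hierarchy adjoint to (10) is

$$
L^*P_j=-\sum_{i=1}^j(v-\partial_v)(\beta_iP_{j-i}),\qquad P_j(0,v)=0\ \ (v\le0),\qquad (v,P_j)=\delta_{j0}. \tag{13}
$$

Put $\ell=-\zeta(1/2)$ and

$$
J_-=\partial_v+\partial_x,\qquad J_+=v-\partial_v+\partial_x,\qquad Y=x-v-\ell+2\partial_v .
$$

Together with $\partial_x$, these generate all differential operators with polynomial coefficients. The only nonzero commutators among the generators are $[J_-,J_+]=[\partial_x,Y]=1$, and $L^*=\partial_x^2-J_+J_-$. So if $L^*h=0$ and $\theta$ is a polynomial,

$$
L^*J_+^iJ_-^l\theta(Y)h=J_+^iJ_-^l\big\{(l-i)\theta(Y)+\theta''(Y)+2\theta'(Y)\partial_x\big\}h. \tag{14}
$$

Taking $h=1$ and $l=0$ shows that $L^*$ maps polynomials onto polynomials.

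We can therefore solve (13) in the form $P_j=\bar P_j+\tilde P_j$, where $\bar P_j$ is a polynomial and $\tilde P_j$ is rapid. First solve the differential equation for the polynomial parts. The flux $(v,\bar P_j)$ is then independent of $x$, and adding a multiple of $v-x$ makes it $\delta_{j0}$. Lemma 1, with $v$ replaced by $-v$, supplies $\tilde P_j$ and the additive constant in $\bar P_j$.

**Lemma 3.** *We have $(v,P_j)=\delta_{j0}$. For each polynomial $\phi$, the limit $\pi_j(\phi)=\lim_{x\uparrow0}(v\phi,P_j)$ exists, and*

$$
T_n=\sum_{i+j=n}\pi_i(\phi_j). \tag{15}
$$

*Proof.* Allow arbitrary polynomial data $\phi_j$ in (10). The formal series $P=\sum k^jP_j$ and $u=\sum k^j(T_j+w_j)$ satisfy

$$
\partial_x(vPu\varphi)=\partial_v\big\{(u\,\partial_vP-P\,\partial_vu-\beta Pu)\varphi\big\}.
$$

Integrating (6) against $\varphi$ times smooth cutoffs shows that the $v$-derivatives are square integrable against $\varphi$ on each strip $x_1\le x\le x_2<0$. Hence $(vP,u)$ is independent of $x$, order by order.

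As $x\to-\infty$, it tends to $\sum k^jT_j$. As $x\uparrow0$, the product $P_i\,(T_j+w_j-\phi_j)$ tends to $0$ for every $v$, with a polynomial bound. This gives (15). The data $(\phi,0,0,\dots)$ show that each limit exists separately, and $u=1$ gives the flux. ∎

### Modes of the threshold layer

We use three classical facts about the Hermite function $He_\nu$, which for $\nu=n$ is the monic orthogonal polynomial of $\varphi$ [11, §§12.5, 12.9], [14, Theorem 8.22.9]:

$$
He_\nu(s)=\frac1{i\sqrt{2\pi}}\int_{1-i\infty}^{1+i\infty}e^{(t-s)^2/2}t^\nu dt, \tag{16}
$$

$$
He_\nu(s)\sim s^\nu\sum_{l\ge0}\frac{(-1)^l(-\nu)_{2l}}{l!\,(2s^2)^l}, \tag{17}
$$

$$
e^{-n}He_n(2\sqrt n)\sim c\sqrt{n!}\,n^{-1/12},\qquad c>0. \tag{18}
$$

Expansion (17) holds as $s\to\infty$ with $|\arg s|\le\pi/4$, locally uniformly in $\nu$.

Put

$$
F_\mu(v)=e^{-\mu v-\mu^2}He_{\mu^2}(v+2\mu),\qquad G_n=e^{n/2}n^{-n/2}F_{\sqrt n}\quad(n\ge1).
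$$

Then $\mathcal NF_\mu=\mu vF_\mu$. For distinct $\mu,\mu'\in\{0,\pm1,\pm\sqrt2,\dots\}$ it follows that $(vF_\mu,F_{\mu'})=0$. Shifting the Gaussian variable gives

$$
(vG_n,G_n)=-\frac{2\sqrt n\,n!\,e^n}{n^n},\qquad
(e^{sv},G_n)=e^{s^2/2-s\sqrt n}\Big(1+\frac s{\sqrt n}\Big)^n. \tag{19}
$$

Thus each moment $(v^m,G_n)$ is a polynomial in $n^{-1/2}$ with rational coefficients. For $m=0,\dots,4$ the moments are $1,\ 0,\ 0,\ 2/\sqrt n,\ -6/n$. The function $\sqrt\varphi\,G_n$ is a harmonic oscillator eigenfunction of norm $O(n^{1/4})$, translated by $2\sqrt n$. Its Schwartz seminorms therefore grow polynomially in $n$.

With $\gamma$ denoting Euler's constant, define

$$
\Theta(\mu)=e^{-\ell\mu-\gamma\mu^2/2}\prod_{n\ge1}\Big(1+\frac\mu{\sqrt n}\Big)e^{-\mu/\sqrt n+\mu^2/(2n)},\qquad
c_n=\frac{n^{n/2}e^{-n/2}\,\Theta(\sqrt n)}{2\sqrt n\,n!}. \tag{20}
$$

The Weierstrass product for the gamma function gives $\Theta(\mu)\Theta(-\mu)=1/\Gamma(1-\mu^2)$. For $\mu>0$, the logarithm of the infinite product in (20) equals

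$$
\frac1{2\pi i}\int_{\operatorname{Re}s=5/2}\frac{\pi\mu^s\zeta(s/2)}{s\sin\pi s}\,ds .
$$

Moving the contour to the left gives, as $\mu\to+\infty$,

$$
\log\Theta(\mu)\sim\Big(\mu^2-\frac12\Big)\log\mu-\frac{\mu^2}2-\frac{\log2\pi}4+\sum_{j\ge1}\frac{(-1)^{j-1}\zeta(-j/2)}{j\mu^j}. \tag{21}
$$

Let $\mathcal Z$ be the ring generated over $\mathbb Q$ by the numbers $\zeta(i+\frac12)$, $i\in\mathbb Z$. By (21) and Stirling's series,

$$
c_n\sim\tfrac12(2\pi)^{-3/4}n^{-5/4}\sum_{l\ge0}e_ln^{-l/2},\qquad e_0=1,\quad e_l\in\mathcal Z. \tag{22}
$$

Consequently the Dirichlet series

$$
S(s)=\sum_{n\ge1}c_nn^{-s/2} \tag{23}
$$

continues meromorphically, with polynomial growth in vertical strips. Its poles are simple and lie in $\{-\frac12,-\frac32,\dots\}$, so it is finite at every integer.

**Lemma 4.** *Each Schwartz seminorm of $\sqrt\varphi F_\mu$ on $[0,\infty)$ is $O(\exp|\mu|^{5/2})$. On each nonreal ray from the origin it is $O(\langle\mu\rangle^C|\Theta(\mu)|)$ for some $C$.*

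*Proof.* The function $f=\sqrt\varphi F_\mu$ tends to $0$ at $+\infty$ and solves $f''=(v^2/4+\mu v-\frac12)f$. On $[0,8\langle\mu\rangle]$ the coefficient is $O(\langle\mu\rangle^2)$. Beyond this interval its real part exceeds $1$, so $(|f|^2)''\ge|f|^2$ and $f$ decays exponentially. Hence each seminorm is at most $C\langle\mu\rangle^C$ times the $L^2$ norm of $f$ on the interval. The first bound follows from (16).

The zeros of $\mu\mapsto F_\mu(0)$ are simple. They are the numbers $-\lambda_n$, where $0<\lambda_1<\lambda_2<\cdots$ are the Dirichlet eigenvalues of $-\mathcal Ng=\lambda vg$ on $(0,\infty)$. The zeros of $He_n$ lie in $(-2\sqrt n,2\sqrt n)$, so $F_{-\sqrt n}$ has $n$ positive zeros and does not vanish at $0$. Sturm's oscillation theorem gives $\sqrt{n-1}<\lambda_n<\sqrt n$. By Hadamard's factorization theorem,

$$
\frac{F_\mu(0)}{\Theta(\mu)}=\exp\Big(c\mu+c'\mu^2+\sum_n\int_{\lambda_n}^{\sqrt n}\frac{\mu\,dt}{t(t+\mu)}\Big)
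$$

with real $c,c'$. The intervals of integration are disjoint, so the sum is $O(\log(2+|\mu|))$ on each ray other than the negative axis. Taking $\mu=\sqrt n$ and using (18) and (21) shows that $c=c'=0$.

On a nonreal ray write $F_\mu=F_\mu(0)(1+g)$. Then $g(0)=0$ and $\mathcal Ng-\mu vg=\mu v$, so

$$
\int_0^\infty|g'|^2\varphi+\mu\int_0^\infty v|g|^2\varphi=-\mu\int_0^\infty\bar g'\varphi .
$$

This gives $\int_0^\infty|g'|^2\varphi\le C|\mu|^2$. The Gaussian Poincaré inequality for the odd extension of $g$ gives the same bound for $\int_0^\infty|g|^2\varphi$. The second bound follows. ∎

We will combine Lemma 4 with the following consequence of the Phragmén–Lindelöf principle.

**(PL)** An entire function of finite order that is polynomially bounded on each nonreal ray from the origin is a polynomial.

For $i\in\mathbb Z$ define two solutions of $L^*h=0$:

$$
h_i=\sum_{n\ge1}c_nn^{-i/2}e^{\sqrt n\,x}G_n(v),\qquad
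\rho_i=\operatorname*{Res}_{\lambda=0}\frac{e^{\lambda x}F_{-\lambda}(-v)}{\lambda^{i+2}\,\Theta(-\lambda)}. \tag{24}
$$

On both families, $\partial_x$ lowers $i$ by one. Each $\rho_i$ is a polynomial in $x$. In particular $\rho_0=x-v-\ell$, $\rho_{-1}=1$, and $\rho_i=0$ for $i\le-2$.

Call a function *flat* if it and all its $x$-derivatives tend to $0$ as $x\uparrow0$, as distributions on $\{v<0\}$. Dividing (13) by $v$ and iterating shows that each $P_j$ is flat.

The identity $G_n=n^{-1/2}v^{-1}\mathcal NG_n$ shows that $G_n$ tends to $0$ faster than any power of $n$ as a distribution on $\{v<0\}$. Thus a sum $\sum\xi_ne^{\sqrt nx}G_n$ with polynomially bounded coefficients has distributional boundary values there, as do all its $x$-derivatives.

**Lemma 5.** *(a) Each $h_i+\rho_i$ is flat.*

*(b) Let $u$ be a smooth solution of $L^*u=0$ on $\{x<0\}$, with $\|u(x,\cdot)\|\le C|x|^{-C}$ for some $C>0$. If $\partial_x^Mu$ is flat for some $M$, then $u$ is a finite linear combination of the $h_i$.*

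*Proof.* (a) Take $x=0$, $v<0$ and $i$ large. Use $1/\Theta(-\lambda)=\Theta(\lambda)\Gamma(1-\lambda^2)$ and $F_{-\sqrt n}(-v)=(-1)^nF_{\sqrt n}(v)$. They show that the meromorphic function in (24) has residue $c_nn^{-i/2}G_n(v)$ at $\lambda=\sqrt n$. These residues are summable.

Subtracting all principal parts leaves an entire function of finite order. By Lemma 4 and (PL) it is a polynomial. It tends to $0$ along the imaginary axis, so it vanishes. Multiply the resulting partial fraction expansion by $\lambda$ and let $\lambda\to\infty$ along that axis. The residues sum to zero, which says that $h_i+\rho_i=0$ at $x=0$.

On these functions $\partial_x=v^{-1}\mathcal N$. Applying this operator repeatedly gives the claim for all $i$ and all derivatives.

(b) *Expansion in modes.* We first recall the standard argument (cf. [2]) that $1$, $v$ and the $F_{\pm\sqrt n}$ span a dense subspace of the Gaussian Sobolev space $H^1(\varphi)$. Give the subspace $\{(1,f)=(v,f)=0\}$ the inner product $(f',g')$. The form $-(vf,g)$ is symmetric and nondegenerate on it. It is compact, because $\|vf\|\le C\|f\|_{H^1}$ and $H^1(\varphi)$ embeds compactly in $L^2(\varphi)$. Its eigenvectors therefore form a basis. Each solves $\mathcal Nf=\mu v(f+c)$ with $\mu\ne0$. The spectrum of the shifted harmonic oscillator forces $\mu=\pm\sqrt n$ and $f+c\propto F_\mu$.

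For $\mu=0,\pm\sqrt n$, the equation gives $\partial_x(vu,F_\mu)=\mu(vu,F_\mu)$. It also gives $\partial_x(vu,v)=-(vu,1)$. By the decay of $u$ at $-\infty$, only the pairings with $F_{\sqrt n}$ can be nonzero. Density and orthogonality then yield $u=\sum\xi_ne^{\sqrt nx}G_n$. Evaluating the $n$th pairing at $x=-1/\sqrt n$ shows that $\xi_n$ is polynomially bounded.

*The coefficients.* Integrating in $x$ from $-\infty$ and increasing $M$, we may assume that $u_0=\sum\xi_nG_n$ converges in $L^2(\varphi)$. On $v<0$, the distributions $u_i=\partial_x^iu(0,\cdot)$ satisfy $\mathcal Nu_i=vu_{i+1}$ and $u_M=0$. By descending induction they are smooth up to $v=0$, and they and their derivatives have polynomial growth. Indeed,

$$
u_i'=\varphi^{-1}\Big(C+\int_{-\infty}^vs\,u_{i+1}\varphi\,ds\Big),
$$

and $C=0$ because $\sqrt\varphi\,u_i$ is tempered on $v<-1$.

For $\mu=\pm\sqrt n$, repeated integration by parts on $v<0$ gives $\mu^M(vu_0,F_\mu)=\Pi(\mu)$, where

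$$
\Pi(\mu)=\mu^M\int_0^\infty vu_0F_\mu\varphi\,dv+\varphi(0)\sum_{i<M}\mu^{M-1-i}\big(u_iF_\mu'-u_i'F_\mu\big)(0^-).
$$

This function is entire. By orthogonality it vanishes at every $-\sqrt n$. Hence $R=\Pi/\Theta$ is entire of finite order, and is a polynomial by Lemma 4 and (PL). Evaluating at $\mu=\sqrt n$ and using (19) gives $\xi_n=-c_nn^{-M/2}R(\sqrt n)$. ∎

### Corrections of all orders to the firing rate

The polynomials $\phi_j$ in (15) are obtained by the quadratures (4). It remains to compute the functionals $\pi_j$.

**Theorem 2.** *Assume (H) and $d=1$. Each $\pi_j(v^m)$ is a polynomial in $a(0),\dots,a^{(j-1)}(0)$. Its coefficients do not depend on the model, and are finite $\mathcal Z$-linear combinations of $1$ and the numbers $S(i)$, $i\in\mathbb Z$. The four steps below compute it in finitely many algebraic operations.*

*Proof.* Let $\mathcal R=\mathcal Z[a(0),\dots,a^{(j-1)}(0)]$. We show by induction that $\bar P_j\in\mathcal R[x,v]$ and that $\tilde P_j$ is a finite sum $\sum\mathcal D_ih_i$, where the $\mathcal D_i$ are differential operators with coefficients in $\mathcal R[x,v]$.

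*Step 1: a particular solution.* By (14), $L^*$ maps the space of such sums onto itself. To see this, consider a term $J_+^iJ_-^l\theta(Y)h_s$. If $i\ne l$, divide it by $l-i$. If $i=l$, replace $\theta$ by half of an antiderivative and $h_s$ by $h_{s+1}$. In either case, applying $L^*$ returns the original term plus terms of lower degree in $Y$. We continue with those.

We can thus find $g=\sum\mathcal D_ih_i$ over $\mathcal R$ with $L^*g=L^*\tilde P_j$. Put $g^\rho=\sum\mathcal D_i\rho_i$. By Lemma 5(a), $P_j-g-g^\rho$ is flat. Since $\bar P_j-g^\rho$ is a polynomial in $x$, Lemma 5(b) applies to $\tilde P_j-g$. Hence, for finitely many real numbers $\alpha_i$,

$$
\tilde P_j=g+\sum\alpha_ih_i,\qquad \bar P_j=g^\rho+\sum\alpha_i\rho_i . \tag{25}
$$

The second identity holds on $v<0$, because the difference of its two sides is flat and polynomial in $x$. We now determine the $\alpha_i$.

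*Step 2: the coefficients with $i\ge1$.* These are fixed by the absence of logarithms in $\bar P_j$. Let $v\to-\infty$ and put $t=\log|v|$. By (17), the Taylor coefficients in $\lambda$ of $F_{-\lambda}(-v)$ have asymptotic expansions given by $e^{\lambda^2t}K(\lambda,v)$. Here $K$ is a power series in $\lambda$ with constant term $1$, whose coefficients are rational Laurent series in $1/v$. By Cauchy's formula the expansions may be differentiated in $v$.

From (20),

$$
\frac1{\Theta(-\lambda)}=E(\lambda^2)\exp\sum_{m\text{ odd}}\frac{\zeta(m/2)}m\lambda^m, \tag{26}
$$

where $E$ is a power series with $E(0)=1$. Treating $t$ as an independent variable, the expansion of $\rho_i$ is therefore $E(\partial_t)\hat\rho_i$, where

$$
\hat\rho_i=\operatorname*{Res}_{\lambda=0}\lambda^{-i-2}K(\lambda,v)\exp\Big(\lambda x+\lambda^2t+\sum_{m\text{ odd}}\frac{\zeta(m/2)}m\lambda^m\Big)
$$

has coefficients in $\mathcal Z$.

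The operator $E(\partial_t)$ is invertible on polynomials in $t$ and fixes $\bar P_j$. It commutes with each $\mathcal D_i$, in which differentiation in $v$ now acts as $\partial_v+v^{-1}\partial_t$. So (25) gives

$$
\bar P_j=\sum\mathcal D_i\hat\rho_i+\sum\alpha_i\hat\rho_i. \tag{27}
$$

Applying $\partial_t$ yields $\sum_{i\ge1}\alpha_i\hat\rho_{i-2}=-\sum\mathcal D_i\hat\rho_{i-2}$. The leading term of $\hat\rho_{i-2}$ in $x$ is $x^{i-1}/(i-1)!$. This triangular system determines $\alpha_i\in\mathcal R$ for $i\ge1$.

*Step 3: the coefficients with $i\le-1$.* These are fixed by the boundedness of $(1,P_j)$ as $x\uparrow0$. Let $S_i(x)=(1,h_i)=\sum c_nn^{-i/2}e^{\sqrt nx}$. Its Mellin transform in $|x|$ is $\Gamma(s)S(i+s)$. By (22) and a shift of contour,

$$
S_i(x)\sim(2\pi)^{-3/4}\sum_{l\ge0}e_l\,\Gamma\big(-i-l-\tfrac12\big)|x|^{i+l+1/2}+\sum_{l\ge0}S(i-l)\frac{x^l}{l!}. \tag{28}
$$

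By (19) and integration by parts, every moment $(v^m,g)$ is a finite $\mathcal R[x]$-linear combination of the $S_i(x)$. The negative powers of $|x|$ in $(1,g)+\sum\alpha_iS_i(x)$ must cancel. After division by $(2\pi)^{-3/4}\sqrt\pi$, this is a triangular system over $\mathcal R$ with nonzero rational diagonal. It determines $\alpha_i\in\mathcal R$ for $i\le-1$.

*Step 4: flux and moments.* By (27), $\bar P_j-\alpha_0\rho_0\in\mathcal R[x,v]$. Since $(v,\rho_0)=-1$, the condition $(v,\bar P_j)=\delta_{j0}$ determines $\alpha_0\in\mathcal R$. This completes the induction.

Now $(v^{m+1},P_j)$ is an $\mathcal R[x]$-linear combination of $1$ and the $S_i(x)$. Its limit at $0$ exists by Lemma 3, so the limit is the constant term of its expansion. By (28), this is obtained by replacing $S_i(x)$ by $S(i)$ and setting $x=0$.

For $j\ge1$, every step is linear in the right side of (13). The dependence on the derivatives of $a$ is therefore polynomial, with coefficients independent of the model. ∎

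Applied to a difference of two solutions, the proof also gives a way to recognize $P_j$. It is the only function of the form polynomial $+\sum\mathcal D_ih_i$ that solves the differential equation in (13), is flat, has $(1,P_j)$ bounded as $x\uparrow0$, and has limiting flux $\delta_{j0}$.

### The first three corrections

For $j=0$ the recursion gives

$$
P_0=-(\rho_0+h_0)=v-x+\ell-h_0 .
$$

By (19), $\pi_0(v)=\ell$, $\pi_0(v^2)=3-2S(1)$ and $\pi_0(v^3)=3\ell+6S(2)$. The central moments $\kappa_m=\pi_0((v-\ell)^m)$ are thus

$$
\kappa_2=3-\ell^2-2S(1),\qquad \kappa_3=2\ell^3-6\ell+6\ell S(1)+6S(2). \tag{29}
$$

Both $S(1)$ and $S(2)$ are convergent series of positive terms. Approximate values, which the proofs do not use, are $\ell\approx1.460$, $\kappa_2\approx0.455$ and $\kappa_3\approx0.164$.

**Theorem 3.** *Assume (H) and $d=1$. Put $a_0=a(0)$, $a_1=a'(0)$ and $\omega=-\mathcal I(aa'\psi)$. Then $1/r=T_0+T_1k+T_2k^2+T_3k^3+O(k^4)$ in the sense of Theorem 1, where*

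$$
\begin{aligned}
T_0&=\int_{y_r}^0\psi\,dy,\qquad\qquad T_1=\ell\,[\psi],\\
T_2&=\int_{y_r}^0(\omega+a'\psi)\,dy+\frac{a_0(\kappa_2-2)}2[\psi]+\frac{\ell^2+\kappa_2-1}2[\psi'],\\
T_3&=\ell\,[\omega]+\Big(\frac{(a_0^2+2a_1)\big(\zeta(\frac32)+2\kappa_3\big)}{24}+\frac{a_1\ell\kappa_2}2\Big)[\psi]\\
&\qquad+\frac{a_0(\kappa_3+2\ell\kappa_2-4\ell)}4[\psi']+S(2)\,[\psi''].
\end{aligned}
$$

*For any $d$, if (H) holds and all decay times are equal, then*

$$
T_1=\ell\,\big(\psi(0)-b(0)\cdot b(y_r)\,\psi(y_r)\big). \tag{30}
$$

*Proof.* Let $d=1$ and $s=x+v$, so that $\beta_1=a_0$ and $\beta_2=a_1s$. For any polynomial $\theta$,

$$
L^*(\theta(s)P_0)=-2(v-\partial_v)(\theta'(s)P_0)-\theta''(s)P_0. \tag{31}
$$

The characterization after Theorem 2 gives $P_1=\frac12a_0(s-\ell)P_0$. Hence

$$
\pi_1(v)=\tfrac12a_0\kappa_2,\qquad \pi_1(v^2)=\tfrac12a_0(\kappa_3+2\ell\kappa_2).
$$

For $P_2$ we need a flat solution of $L^*f=P_0$. We have $e^{\lambda(x-\ell)}F_{-\lambda}(-v)=e^{\lambda Y}He_{\lambda^2}(-v)$. Write $E(\nu)He_\nu(-v)=1+\nu H_1(v)+O(\nu^2)$. Then (24) and (26) give

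$$
\rho_1=\tfrac12Y^21+H_1,\qquad \rho_2=\tfrac16Y^31+\tfrac13\zeta(\tfrac32)+YH_1 .
$$

The function $H_1$ cancels in

$$
f=-\tfrac12\big\{Y(h_1+\rho_1)-(h_2+\rho_2)\big\}=\tfrac16\big(\zeta(\tfrac32)-Y^31\big)-\tfrac12(Yh_1-h_2).
$$

This function is flat, and $L^*f=P_0$ by (14). Its moments involve only $S_i(x)$ with $i\ge1$, so they are bounded near $x=0$. At $x=0$ we have $Y^31=6(v+\ell)-(v+\ell)^3$, and the adjoint of $Y$ is $v-\ell-2\partial_v$. Using (19),

$$
\lim_{x\uparrow0}\big(v(v-\ell),f\big)=\frac{\zeta(\frac32)-2\ell^3+6\ell}6-\ell S(1)-S(2)=\frac{\zeta(\frac32)-\kappa_3}6 .
$$

Take $\theta(s)=\frac18a_0^2(s-\ell)^2+\frac14a_1s^2$. By (31), $P_2=(\theta(s)-c)P_0+\theta''f$, where $c$ is chosen to make the flux zero. Therefore

$$
\pi_2(v)=\pi_2(v-\ell)=\frac{(a_0^2+2a_1)\big(\zeta(\frac32)+2\kappa_3\big)}{24}+\frac{a_1\ell\kappa_2}2 .
$$

In the outer region, $\psi'+a\psi=1$ and $\omega'+a\omega=-aa'\psi$. Substitution in (3) gives

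$$
U_2=\tfrac12(z^2-1)\psi'+\int_0^y(\omega+a'\psi),\qquad U_3=\tfrac16(z^3-3z)\psi''+z\omega .
$$

By (9),

$$
\begin{aligned}
\phi_1&=v[\psi],\\
\phi_2&=[\bar U_2]-a_0[\psi]+\tfrac12(v^2-1)[\psi'],\\
\phi_3&=v[\omega]-a_0v[\psi']+\tfrac16(v^3-3v)[\psi''].
\end{aligned}
$$

Inserting these in (15), with $\pi_j(1)=\delta_{j0}$, gives $T_1$, $T_2$ and $T_3$.

Finally let $d$ be arbitrary and $\Lambda=I$. Since $w_0=0$, the construction in Lemma 1 gives $T_1=\lim_{x\to-\infty}\mathbb E_{x,0}\big([\psi b]\cdot v_\tau\big)$. The part of $v$ orthogonal to $b_0$ has mean zero and is independent of $\tau$. The pair $(x,b_0\cdot v)$ is the process for $d=1$. For it, Lemma 3 with data $\phi_0=v$ gives the limit $\pi_0(v)=\ell$. This proves (30). ∎

### Comparison with the earlier approximation

In voltage units, (30) says that for equal decay times the white noise formula is accurate to $O(k^2)$ when evaluated at

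$$
V_{th}^{\rm eff}=V_{th}+\frac{\ell k}{\sqrt2}\,|B(V_{th})|,\qquad
V_{re}^{\rm eff}=V_{re}+\frac{\ell k}{\sqrt2}\,\frac{B(V_{re})\cdot B(V_{th})}{|B(V_{th})|}. \tag{32}
$$

For one excitatory conductance, the threshold shift agrees with [12]. The reset shift contains $B(V_{re})$, where [12] has $B(V_{re})^2/B(V_{th})$. The true value of $1/r$ therefore exceeds the value in [12] by

$$
k\ell\,\psi(y_r)\Big(\frac{B(V_{re})}{B(V_{th})}-1\Big)+O(k^2).
$$

The leading term is nonzero whenever $B(V_{re})\ne B(V_{th})$. With the parameters of [12], the ratio is $70/52$.

The case $d=1$ with $A$ a positive multiple of $B$ gives an independent check. Here $a$ is constant, and integrating (2) gives $r=a/|y_r|$ for every $k$. Theorem 3 gives $T_1=T_2=T_3=0$, as it should. The formula of [12] instead has a nonzero term of order $k$ when $B(V_{re})\neq B(V_{th})$.

## Discussion

Under (H), the short decay time expansion of the firing rate exists to all orders and contains only integer powers of $k$. This includes the model in which excitation and inhibition both fluctuate and decay at different rates. For one conductance, each higher boundary layer is obtained from the leading one by polynomial differential operators and integration in $x$. Its free constants are fixed by three conditions: no logarithms at large input, bounded density at threshold, and the prescribed flux.

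The expansion is asymptotic at fixed model parameters. We have not shown that it converges, nor estimated $C_n$ and $k_n$ numerically. For several conductances the coefficients are determined by the half-space problems (10). Beyond $T_0$, we have evaluated only $T_1$ in that setting, and only for equal decay times.
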